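# On Sparse Redundant Constraints for Entropy Maximization with Totally Unimodular Side Conditions

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Elfving observed that redundant constraints can greatly improve the rate of convergence of row-action methods for entropy maximization. We study how far this effect reaches when the constraint matrix is totally unimodular. For every such problem with $n$ unknowns and a positive solution, we prove that there is an equivalent system with $n^{o(1)}$ nonzeros in each column on which the nonlinear Gauss-Seidel method has asymptotic convergence factor at most $1/2$. The condition number of this system, weighted by the solution, is $n^{o(1)}$. The bounds are independent of the data. The system itself depends on the solution, and we prove only its existence. We also show that the sparsity and the condition number cannot, in general, both be bounded by powers of $\ln n$.

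## 1. INTRODUCTION

Consider the problem

$$\min_x\sum_{j=1}^n x_j\ln\frac{x_j}{u_j}\qquad\text{subject to}\quad Ax=b,\quad x\ge0, \tag{1.1}$$

where $u>0$, $A\ne0$ and $n\ge3$. We assume that there is a positive feasible point, so that the solution $x^*$ is positive. We write $D_x=\operatorname{diag}(x)$, and nnz denotes the number of nonzeros.

The solution depends only on the feasible set, but the speed of a row-action method depends on the equations chosen to describe it. Elfving [8, Secs. 5, 7] reports a reconstruction problem in which the removal of two redundant rows raises the convergence factor from $0.07$ to $0.99$. He analyzes the same effect for a special transportation problem. This suggests looking for the best description of the constraints. Orthogonalizing the rows of $AD_{x^*}^{1/2}$ gives convergence factor zero, but it generally produces a full matrix. The question is whether a description can be both sparse and fast.

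We call $B$ *equivalent* to $A$ if it has no zero rows and $R(B^T)=R(A^T)$. Then $B=ZA$ for some $Z$, and $Bx=Zb$ has the same solutions as $Ax=b$. A matrix is *totally unimodular* if all its minors are $0$ or $\pm1$. Examples are the transportation and balancing matrices of [8], and the loop equations of an arbitrary network with respect to a spanning tree.

**THEOREM 1.** *There is an absolute constant $C$ such that the following holds with*
$$\Phi(n)=\exp\bigl(C\sqrt{\ln n\,\ln\ln n}\bigr).$$
*For every problem* (1.1) *with $A$ totally unimodular and $x^*>0$, there is a real matrix $B$, equivalent to $A$, such that*

(a) *each column of $B$ has at most $\Phi(n)$ nonzeros;*

(b) *$BD_{x^*}B^T$ has unit diagonal, and its nonzero eigenvalues lie in $[1/4,\Phi(n)]$;*

(c) *one linearized Gauss-Seidel sweep over $B$, with $\omega=1$, has norm at most $1/2$ in the sense of Sec.* 2. *In particular the convergence factor is at most $1/2$.*

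No bound on $\max x_j^*/\min x_j^*$ is assumed, and $A$ itself need not be sparse. Some hypothesis on $A$ is needed: if $A$ is $m\times n$ and all its $m\times m$ minors are nonzero, then every row of $B$ has more than $n-m$ nonzeros.

The factor $\Phi(n)$ cannot be replaced by a power of $\ln n$.

**THEOREM 2.** *There is a constant $c>0$ such that, for infinitely many $n$, some problem* (1.1) *with $A$ totally unimodular has the following properties. Put $\Psi(n)=\exp(c(\ln n)^{1/3})$, and let $B$ be any real matrix equivalent to $A$.*

(a) *If $\kappa$ is the ratio of the extreme nonzero eigenvalues of $BD_{x^*}B^T$, then $\kappa\operatorname{nnz}(B)\ge n\Psi(n)$.*

(b) *If the product of $s$ linearized Gauss-Seidel sweeps over $B$, with $\omega=1$, has norm at most $1/2$, then $4s\operatorname{nnz}(B)\ge n\Psi(n)$.*

REMARK. We do not give a fast algorithm for finding $B$. Theorem 2(b) concerns the norm of the iteration matrix, not its spectral radius. The gap between the exponents $1/3$ and $1/2$ is left open.

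In Sec. 2 we recall the algorithms and discuss earlier work. In Sec. 3 Theorem 1 is reduced to an inequality for linear maps on $R(A^T)$. Section 4 reduces that inequality to two kinds of network constraints. The first kind, which includes transportation and balancing, is treated briefly in Sec. 5. The second kind, loop constraints, is the main difficulty and occupies Sec. 6. In the last section we prove Theorem 2.

## 2. THE ALGORITHMS

Let $w_1^T,\dots,w_q^T$ be the rows of $B$, and let $\tilde b$ be the corresponding right-hand side. A step of the nonlinear SOR method on row $i$ finds $t$ from
$$\sum_j w_{ij}x_j\exp(tw_{ij})=\tilde b_i$$
and replaces $x_j$ by $x_j\exp(\omega tw_{ij})$. Only the nonzeros of the row are involved. Taking the rows cyclically with $\omega=1$, starting from $x=u/e$, gives the Gauss-Seidel method, which is Bregman's method [4]. In the Jacobi variant all the numbers $t$ are computed from the same $x$.

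Give $W=R(A^T)$ the inner product and norm
$$\langle v,w\rangle=\sum_jx_j^*v_jw_j,\qquad \|w\|^2=\langle w,w\rangle,$$
and let $P_i$ be the orthogonal projection of $W$ onto the line through $w_i$. By [8, Lemma 3, Remark 3 and (3.3)], the convergence factors of the two methods are the spectral radii of

$$Q=(I-P_q)\cdots(I-P_1)\qquad\text{and}\qquad I-\omega\sum_iP_i \tag{2.1}$$

on $W$. We call $Q$ the linearized sweep. If all $\|w_i\|=1$, the eigenvalues of $\sum P_i$ are the nonzero eigenvalues of $BD_{x^*}B^T$.

We close this section with an account of related work. For discretized elliptic equations, sparse and well-conditioned generating systems underlie the preconditioner of Bramble, Pasciak, and Xu [3]. Griebel [10] identified multigrid with the Gauss-Seidel method on such a redundant system. For arbitrary graph Laplacians, approximate inverses built from chains of sparse matrices, or from sparse triangular solves, are given in [18, 15].

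The closest results for general networks known to us are those of Kelner, Orecchia, Sidford, and Zhu [14] for cycles and of Henzinger, Jin, Peng, and Williamson [12] for cuts. They obtain a nearly linear number of row actions for arbitrary weights, but their rows can be long, and no sparse system results. Conversely, Freedman and Hastings [9] construct cycle bases in which every edge occurs $O(\ln^2n)$ times, without control of the conditioning. The search for sparse null bases is discussed in [5]. Sources of individual techniques are credited where they are used.

## 3. RATE OF CONVERGENCE

Let $W\subset\mathbb R^n$ be a subspace, with the norm $\|w\|^2=\sum x_jw_j^2$ for some $x>0$. If $f$ is a linear map from $W$ into a Euclidean space, put $\|f\|_F^2=\sum|f(v_i)|^2$, where $\{v_i\}$ is an orthonormal basis of $W$. For a vector of *prices* $p\ge0$, put
$$p(w)=\sum_{j:\,w_j\ne0}p_j,\qquad |p|=\sum_jp_j .$$
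Define $K(W)$ as the least number $K$ such that, for all $x$, $p$ and $f$,

$$|f(w)|^2\le p(w)\|w\|^2\quad\text{for all }w\in W \tag{3.1}$$

implies $\|f\|_F^2\le K|p|$. Clearly $K(W)\le\dim W$, and $K(W)$ is unchanged by scaling the coordinates.

**LEMMA 1.** *Let $W\neq0$ and $K(W)\le K$, with $K\ge1$. For every $x>0$ there are unit vectors $w_1,\dots,w_q\in W$, at most $60K\ln n$ of which are nonzero in any one coordinate, such that*
$$\|Q\|\le\tfrac12,\qquad \tfrac14I\preceq\sum_iP_i\preceq(60K\ln n)I .$$

*Proof.* Write $P_w$ for the projection onto a unit vector $w\in W$. Consider the convex cone generated by the pairs $(P_w,\mathbf 1_{\operatorname{supp}w})$. We claim that it meets the open convex set
$$\{(M,y):M\succ I,\ y<2K\mathbf 1\}.$$
Otherwise separation gives $Y\succeq0$ and $p\ge0$, not both zero, such that $\langle w,Yw\rangle\le p(w)$ for all unit $w$ and $\operatorname{tr}Y\ge2K|p|$. Then $f=Y^{1/2}$ satisfies (3.1), so $\operatorname{tr}Y\le K|p|$. This is a contradiction.

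Hence there are finitely many unit vectors $w$, with masses $\mu_w>0$, such that $\sum\mu_wP_w\succeq I$ and the vectors that are nonzero in any given coordinate have total mass at most $2K$. Let $\mu=\sum\mu_w\ge1$. Draw $q=\lceil8\mu\ln n\rceil$ vectors independently, with probabilities $\mu_w/\mu$.

As in [23], each projection reduces the expected squared norm of a vector by at least the factor $1-1/\mu$. Therefore $\mathbb E\|Q\|_F^2\le n^{-7}$. The number of nonzeros in a coordinate is binomial with mean at most $18K\ln n$, so it exceeds $60K\ln n$ with probability at most $n^{-29}$. Some outcome thus has both the required sparsity and $\|Q\|\le1/2$.

The upper bound on $\sum P_i$ follows from
$$\langle w_i,v\rangle^2\le\sum_{j:\,w_{ij}\ne0}x_jv_j^2 .$$
For the lower bound, put $e_i=v-(I-P_i)\cdots(I-P_1)v$. Then $e_i=(I-P_i)e_{i-1}+P_iv$ is an orthogonal sum. Consequently (cf. [20])

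$$\|v-Qv\|^2\le\sum_i\|P_iv\|^2, \tag{3.2}$$

and the left side is at least $\|v\|^2/4$. ■

We call a family of real vectors *regular* if its linear dependence matroid is that of the columns of some totally unimodular matrix. By Lemma 1, Theorem 1 is a consequence of the following result, which is proved in Secs. 4–6.

**THEOREM 3.** *If the $n$ columns of $A$ form a regular family, then*
$$K(R(A^T))\le\exp\bigl(O(\sqrt{\ln n\ln\ln n})\bigr).$$

REMARK 1. An approximation to $x^*$ suffices for a good Jacobi rate. Suppose $B$ is chosen for a vector $x$, and the ratios $x_j/x_j^*$ differ from one another by at most a factor $\rho$. The inequality $\sum P_i\succeq\gamma I$ says that every $v\in W$ is a sum of multiples $v_i$ of the rows with $\sum\|v_i\|^2\le\|v\|^2/\gamma$. At $x^*$ it therefore holds with $\gamma=1/(4\rho)$. The Jacobi method with $\omega=1/\Phi(n)$ then has convergence factor at most $1-1/(4\rho\Phi(n))$.

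REMARK 2. Regularity is preserved by matroid duality. Hence the nullspace of a totally unimodular matrix also has, for every positive diagonal metric, a generating system with the sparsity and conditioning of Theorem 1.

## 4. SIDE CONDITIONS WITH UNIMODULAR STRUCTURE

For a finite family $E$ of vectors, let $W_E$ be the space of linear functionals $v$ on $\operatorname{span}E$, with coordinates $v(a)$, $a\in E$. This is the row space of the matrix with columns $E$.

Call $E$ *basic* if it has rank at most five, or if $W_E$ is, up to coordinate scaling, the cut space or the cycle space of a graph. The cut space consists of the potential differences along the edges, and the cycle space consists of the circulations. Subfamilies of basic families are basic.

We use Seymour's decomposition theorem [21] in the following form.

*If $E$ is regular and not basic, there are a partition $E=X\cup Y$ and a family $T$ such that $E\cup T$ is regular,*
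$$\operatorname{span}T=\operatorname{span}X\cap\operatorname{span}Y,$$
*and both $X\cup T$ and $Y\cup T$ have fewer members than $E$. The family $T$ is empty, or is one nonzero vector, or consists of three pairwise independent vectors in a plane.*

This is the usual statement about 1-, 2- and 3-sums, with the common elements retained. Retaining them preserves regularity, since they can be duplicated in one summand before the sum is formed. They can be realized by real vectors because real representations of a regular matroid are unique up to row operations and column scaling [17].

A regular family never contains four pairwise independent vectors in a plane. The same is true after factoring out the span of some of its members.

**LEMMA 2.** *Let $X$ and $T$ be as above, and let $q(v)=\sum_{a\in X\cup T}x_av(a)^2$ with $x_a\ge0$. The minimum of $q$ over all functionals on $\operatorname{span}X$ with prescribed values on $T$ has the form $\sum_{t\in T}x'_tv(t)^2$, with $x'_t\ge0$.*

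*Proof.* Only the case $|T|=3$ needs proof, and by taking a limit we may assume that all $x_a>0$. Let $\varphi_1,\dots,\varphi_h$ be a basis of the functionals vanishing on $T$. The minimum is the weighted Gram determinant of $\varphi_1,\dots,\varphi_h,v$ divided by that of $\varphi_1,\dots,\varphi_h$.

By the Cauchy-Binet formula, it is a nonnegative combination of squared minors, indexed by the subfamilies $S$ of size $h+1$. Expanding along the row $v$, such a minor equals $v(t_S)$, where $t_S\in\operatorname{span}S\cap\operatorname{span}T$.

Suppose $t_S\ne0$. Some $h$ members of $S$ then span a complement of $\operatorname{span}T$. Modulo these members, the remaining one is parallel to $t_S$. Regularity forces $t_S$ to be parallel to a member of $T$. ■

Let $K_0(n)\ge1$ be a nondecreasing bound on $K(W_E)$ for basic families with at most $n$ members.

**LEMMA 3.** *For a regular family of $n$ columns, $K(R(A^T))\le1+3K_0(n)\log_2n$.*

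*Proof.* Let $n\ge2$, put $W=R(A^T)$, and fix $x$. Write $W(J)$ for the subspace of vectors in $W$ supported in $J$. It is the row space of a contraction, and hence of a regular family.

We maintain a regular family $E$, a linear map $R:W_E\to W$, and a partition of the original coordinates into groups $J_g$ of size at most $n/2$. Each group has an associated subfamily $T_g\subset E$ of one of the three types allowed for $T$. We require that:

(i) $\sum_{j\in J_g}x_j(Rv)_j^2=\sum_{a\in T_g}x_{g,a}v(a)^2$, with $x_{g,a}\ge0$;

(ii) the orthogonal complement of $RW_E$ in $W$ is contained in $\bigoplus_gW(J_g)$.

Initially $E$ is the family of columns, $R=I$, and the groups are single coordinates.

If $E$ is not basic, take $X,Y,T$ as above. Each $T_g$ lies in $\operatorname{span}X$ or in $\operatorname{span}Y$, because two of any three vectors are on the same side. If $T_g\subset\operatorname{span}X$, a member of $T_g\cap Y$ lies in $\operatorname{span}T$ and is therefore parallel to a member of $T$. The same holds with $X$ and $Y$ exchanged. Thus each form in (i) can be written on $X\cup T$ or on $Y\cup T$, and we assign its group to that side. A related treatment of triangles appears in [6].

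By symmetry we may assume that the groups assigned to $X$ contain at most $n/2$ coordinates in all. Merge them into one group, associated with $T$, and replace $E$ by $Y\cup T$. Given a functional $v'$ on $\operatorname{span}Y$, choose, linearly in $v'$, an extension $v$ that minimizes the sum of the merged forms. Put $R'v'=Rv$.

Property (i) follows from Lemma 2. The functionals vanishing on $Y$ are mapped by $R$ to vectors supported in the merged group. By minimality, these vectors form the orthogonal complement of the range of $R'$ in the range of $R$. This gives (ii).

Since $|E|$ decreases, we eventually reach a basic family. Give $a\in E$ the weight $\sum_gx_{g,a}$ and the price $\sum_{g:\,a\in T_g}\sum_{j\in J_g}p_j$. Delete the members of weight zero, which by (i) do not affect $Rv$. The total price is at most $3|p|$.

Now $R$ is an isometry, and $Rv$ vanishes on $J_g$ whenever $v$ vanishes on the remaining members of $T_g$. Hence $fR$ satisfies (3.1) whenever $f$ does. By (ii),
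$$\|f\|_F^2\le3K_0(n)|p|+\sum_gK(W(J_g))\sum_{j\in J_g}p_j .$$
Induction on $n$ completes the proof. ■

## 5. TRANSPORTATION AND BALANCING CONSTRAINTS

For these constraints $R(A^T)$ is a cut space. The next proof uses the dissipation of entropy along the heat flow, a device applied to electrical flows in [11].

**LEMMA 4.** *If $W$ is the cut space of a graph with $n$ edges, then $K(W)\le20\ln(n+1)$.*

*Proof.* We may assume that the graph is connected and loopless, and that $p>0$. Let $\pi_v$ be the total price of the edges at the vertex $v$, divided by $2|p|$. Then $\pi$ is a probability vector, and $p(\nabla z)\le2|p|\,\pi(\operatorname{supp}z)$ for every potential $z$.

Let $L$ be the Laplacian with edge weights $x$, and put
$$h^v(t)=\exp(-tD_\pi^{-1}L)D_\pi^{-1}e_v .$$
For $t>0$ this function is positive and has $\pi$-mean one. It tends to $1$ as $t\to\infty$. Diagonalizing $D_\pi^{-1}L$ gives

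$$\|f\|_F^2=2\sum_v\pi_v\int_0^\infty|f(\nabla h^v(t))|^2\,dt. \tag{5.1}$$

Split $h=h^v(t)$ into the layers
$$z_0=\min(h,1),\qquad z_i=\min(h,2^i)-\min(h,2^{i-1})\quad(i\ge1).$$
Since $h$ has mean one, $\sum_i2^i\pi(\operatorname{supp}z_i)\le5$. On an edge where $h$ takes the values $a<b$, we have
$$\sum_i2^{-i}(\nabla z_i)^2\le(b-a)\int_a^b\frac{ds}{s}.$$
Applying (3.1) to each layer and then the Cauchy-Schwarz inequality, we obtain
$$|f(\nabla h)|^2\le10|p|\,\langle\nabla h,\nabla\ln h\rangle=-10|p|\,\frac{d}{dt}\sum_y\pi_yh_y\ln h_y .$$
The integral of the right side is $10|p|\ln(1/\pi_v)$. Now use (5.1) and $\sum\pi_v\ln(1/\pi_v)\le\ln(n+1)$. ■

## 6. LOOP CONSTRAINTS

Let $W$ be the cycle space of a graph $G$. Truncating a circulation destroys conservation of flow, so the preceding argument does not apply. We shall instead replace $G$ by successively smaller networks.

We now write $r_j$ for the weights and regard them as resistances. The conductances are $c_j=1/r_j$, and the *range* of $G$ is $\max c_j/\min c_j$. Standard facts about walks and networks can be found in [16]. Extend $f$ to all flows by $f(w)=\sum w_jf_j$. Orthogonal decomposition gives

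$$\|f\|_F^2=\min_g\sum_jc_j|f_j-(\nabla g)_j|^2, \tag{6.1}$$

where $g$ ranges over vector-valued potentials and the left side refers to the restriction of $f$ to circulations.

For $a\ge0$ put $|w|_a=\sum a_j|w_j|$. Given a number $p>0$ and a vector $\ell\ge0$, we say that $f$ is *$(p,\ell)$-bounded* if every circulation satisfies

$$|f(w)|\le p\operatorname{nnz}(w)+|w|_\ell+\|w\|^2. \tag{6.2}$$

For constant prices, (3.1) implies (6.2) with $\ell=0$. The middle term is what allows the induction to close. Let $N$ be the number of edges, and put $\Lambda=\sum c_j\ell_j^2$.

A *conformal decomposition* of a flow is a decomposition into paths and cycles that follow its direction on every edge. Apply (6.2) to the best multiple of a simple cycle, sum over a conformal decomposition, and use the Cauchy-Schwarz inequality. For every circulation this gives

$$|f(w)|\le|w|_\ell+2\sqrt{p\,|w|_1|w|_r}. \tag{6.3}$$

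Consider a family of flows $F_e$ in $G$, with weights $c_e$. We say that it has *length* $d$, *congestion* $\gamma$, and *amplification* $\alpha$ if, respectively,
$$|F_e|_1\le d,\qquad \sum_ec_e|F_e(j)|\le\gamma c_j,\qquad \sum_ec_e|F_e|_a^2\le\alpha\sum_jc_ja_j^2\quad\text{for all }a\ge0 .$$
By the Cauchy-Schwarz inequality one can always take $\alpha=d\gamma$. By duality,

$$\Bigl\|\sum_ew_eF_e\Bigr\|^2\le\alpha\sum_e w_e^2/c_e. \tag{6.4}$$

If the $F_e$ are circulations, then (6.3) gives

$$\sum_ec_e|f(F_e)|^2\le8d\gamma(\Lambda+pN). \tag{6.5}$$

A *routing* of a network $H$ in $G$ assigns to each edge $e$ of $H$ a unit flow $F_e$ in $G$ between its endpoints. The weights $c_e$ are the conductances of $H$. When routings are composed, the bounds for each of the three measures multiply.

**LEMMA 5.** *There is an absolute constant $a_0$ with the following property. Let $n\ge8$ and $2\le k<N\le n$. Let $G$ be connected and loopless, with $N$ edges and range $U$, and let $f$ be $(p,\ell)$-bounded. Put*
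$$\lambda=\ln(nU),\qquad S=\Lambda+kpN .$$
*Then there are a connected loopless network $H$, with $N'\le\lambda^{a_0}N/k$ edges and range at most $n^9U$, and a $(p',\ell')$-bounded map $f'$ on $H$ such that*
$$S'=\Lambda'+kp'N'\le\lambda^{a_0}S,\qquad \|f\|_F^2\le\lambda^{a_0}\bigl(\|f'\|_F^2+k^2S\bigr).$$

The point of the lemma is that the power of $k$ occurs only in the additive term.

*Proof.* Let $c_0=\min c_j$, and let $c(v)$ be the total conductance at the vertex $v$.

*Step 1: Terminals.* We use random terminals, as in [7]. Put one fixed vertex in a set $T$, and include every other vertex independently with probability $1/k$. Let $D=\lceil k\ln(n^{12}U)\rceil=O(k\lambda)$.

Start the network random walk at $v$, and stop it at the first positive time at which it is in $T$. Let $q_v$ be the probability, given $T$, that it visits more than $D$ distinct vertices other than $v$. Averaging over $T$ gives $\mathbb Eq_v\le(1-1/k)^D$. By Markov's inequality we can fix $T$ so that

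$$|T|\le6N/k,\qquad \sum_vq_v\le6n^{-11}/U. \tag{6.6}$$

For $t\in T$, let $h_t$ be the function that is harmonic off $T$, equals one at $t$, and vanishes at the other terminals. Then $h_t\ge0$ and $\sum_th_t=1$. For distinct terminals $s,t$, put
$$c_{st}=c(s)\Pr{}_s(\text{the walk stops at }t).$$
The pairs with $c_{st}>0$ form the Schur complement network $G_T$, which has the same effective conductances between sets of terminals as $G$.

Call a pair *strong* if $c_{st}\ge c_0n^{-7}$, and *weak* otherwise. Every cut of $G_T$ has conductance at least $c_0/n$. Hence the pairs with $c_{st}\ge c_0n^{-3}$ already connect $T$.

*Step 2: Routing $G_T$ in $G$.* On an edge $j=(y,z)$ define
$$J_{st}(j)=c_j\bigl(h_s(y)h_t(z)-h_t(y)h_s(z)\bigr).$$
This is a discrete Whitney form. By reversibility, $J_{st}$ is $c(s)$ times the expected net flow of the walk from $s$, counted only when the walk stops at $t$. Therefore $J_{st}=0$ if $c_{st}=0$, and otherwise $F_{st}=J_{st}/c_{st}$ is a unit flow from $s$ to $t$. This routing has congestion one.

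For $v\notin T$, let $\theta_v$ be the expected net flow of the stopped walk from $v$. Put $\theta_v=0$ for $v\in T$.

Erasing the loops of a walk does not change these expected flows. Indeed, reversing all the erased loops preserves both the probability of the walk and its loop erasure. It follows from (6.6) that

$$|\theta_v|_1\le D+1,\qquad |F_{st}|_1\le D+\frac{nq_sc(s)}{c_{st}}\le D+1\quad\text{for strong pairs}. \tag{6.7}$$

The ratio $\xi=h_t/h_s\in[0,\infty]$ increases strictly in the direction of $J_{st}$. Thus $F_{st}$ is acyclic, and $|F_{st}(j)|\le1$ for every pair.

We next show that the routing has amplification $O(\lambda)$. This is a localization estimate in the spirit of [19]. Fix $s,t$, orient the edges along $J_{st}$, and put $m_{st}(j)=h_s(y)h_t(z)$. On edges carrying flow,
$$|J_{st}(j)|=c_jm_{st}(j)\Bigl(1-\frac{\xi(y)}{\xi(z)}\Bigr).$$
Moreover $\sum_{\{s,t\}}m_{st}(j)\le1$ for each $j$.

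Consider first the edges with $m_{st}(j)\ge n^{-3}$. They satisfy $\xi(y)\le n^3$ and $\xi(z)\ge n^{-3}$. Along a directed path, at most one of them has $\xi(y)<n^{-3}$, and at most one has $\xi(z)>n^3$. Since $1-1/\eta\le\ln\eta$, the numbers $1-\xi(y)/\xi(z)$ for these edges sum to at most $2+6\ln n$ along the path. Decompose $J_{st}$ into paths and use the Cauchy-Schwarz inequality to get
$$\frac1{c_{st}}\Bigl(\sum_{j:\,m_{st}(j)\ge n^{-3}}a_j|J_{st}(j)|\Bigr)^2\le(2+6\ln n)\sum_jc_ja_j^2m_{st}(j).$$

On the remaining edges, $J_{st}(j)^2/c_{st}\le|J_{st}(j)|\le c_jn^{-3}$. The corresponding expression for those edges is therefore at most $n^{-2}\sum c_ja_j^2$. Summing both estimates over the at most $n^2$ pairs proves the claim.

*Step 3: The network $H$.* We sparsify the strong part of $G_T$ by means of expanders, as in [13].

While some component has a cut whose conductance is less than $\epsilon$ times the smaller of its two volumes, delete that cut. Charge it to the side of smaller volume. An edge end is charged only when the volume of its component is halved, which happens $O(\lambda)$ times. If $\epsilon$ is a small constant multiple of $1/\lambda$, at most half the total conductance is deleted.

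Repeat the procedure on the deleted edges. After $O(\lambda)$ rounds, the strong edges have been partitioned into subgraphs with Cheeger constant at least $\epsilon$. Each terminal belongs to $O(\lambda)$ of these subgraphs.

By [1], a weighted graph $X$ on $m$ vertices has a reweighted subgraph with $O(m)$ edges whose Laplacian lies between $L_X$ and $2L_X$. Add to each retained edge its original weight. This gives a graph $X'$ with $L_X\preceq L_{X'}\preceq3L_X$ and no weight below $c_0n^{-7}$. Let $H$ be the union of the graphs $X'$. It is connected, has $O(\lambda N/k)$ edges, and has range at most $3n^8U$.

By Cheeger's inequality, the lazy walks on $X$ and $X'$ dominate half their stationary distributions after $\tau=O(\lambda^3)$ steps. In either graph, select from the walks starting at $v$ a submeasure whose endpoint law is half the stationary distribution, and double it. This gives a unit flow $\psi_v$ from $v$ to the stationary distribution. When weighted by the vertex degrees, these flows have length and congestion $2\tau$. The differences $\psi_s-\psi_t$ therefore route $X$ in $X'$, and $X'$ in $X$, with length and congestion $O(\lambda^3)$.

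Compose the routing of $H$ in the strong part of $G_T$ with the routing of Step 2. From each resulting flow discard the cycles of a conformal decomposition; this increases none of the three measures. We obtain a routing $F=(F_e)$ of $H$ in $G$ in which each $F_e$ is a convex combination of conformal paths, and

$$d=k\lambda^{O(1)},\qquad \gamma=\lambda^{O(1)},\qquad 1\le\alpha=\lambda^{O(1)}. \tag{6.8}$$

*Step 4: Transfer of* (6.2). Let $w$ be a circulation in $H$. For each $e$ with $w_e\ne0$, draw
$$m_e=\Bigl\lceil|w_e|\sqrt{|F_e|_r/(pd)}\Bigr\rceil$$
independent paths from $F_e$, and send $w_e/m_e$ units along each. The sum $\tilde w$ is always a circulation in $G$, and $\mathbb E\tilde w=Fw$. By independence and (6.4),
$$\mathbb E\operatorname{nnz}(\tilde w)\le d\sum m_e,\qquad \mathbb E|\tilde w|_\ell\le\sum|w_e||F_e|_\ell,\qquad \mathbb E\|\tilde w\|^2\le\alpha\|w\|^2+\sum\frac{w_e^2|F_e|_r}{m_e}.$$
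Taking expectations in (6.2) gives
$$|f(Fw)|\le pd\operatorname{nnz}(w)+|w|_{\ell'}+\alpha\|w\|^2,\qquad \ell'_e=|F_e|_\ell+2\sqrt{pd\,|F_e|_r}.$$
Replacing $w$ by $w/\sqrt\alpha$ shows that $f'=fF/\sqrt\alpha$ is $(p',\ell')$-bounded, with $p'=pd$. Moreover,
$$\Lambda'\le2\alpha\Lambda+8pd\gamma N,\qquad p'N'\le\lambda^{O(1)}pN .$$
By (6.8), $S'\le\lambda^{O(1)}S$.

*Step 5: Recovery of $\|f\|_F$.* Choose a potential $g$ on $T$ that attains the minimum in (6.1) for $fF$ on $H$. Extend $g$ to $G$ so that $\tilde f=f-\nabla g$ satisfies $\tilde f(\theta_v)=0$ for all $v$. For each $v\notin T$ this equation determines $g(v)$. The maps $f$ and $\tilde f$ agree on circulations, and
$$\sum_ec_e|\tilde f(F_e)|^2=\alpha\|f'\|_F^2 .$$

Let $\Sigma_1$ and $\Sigma_2$ be the sums of $c_{st}|\tilde f(F_{st})|^2$ over the strong and the weak pairs, respectively.

Route a strong pair first in $H$ and then, by $F$, in $G$. The differences between these flows and the $F_{st}$ are circulations, with length $k\lambda^{O(1)}$ and congestion $\lambda^{O(1)}$. Apply (6.5) to them, and apply the amplification bound of the routing in $H$ with $a_e=|\tilde f(F_e)|$. This gives
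$$\Sigma_1\le\lambda^{O(1)}\bigl(\|f'\|_F^2+kS\bigr).$$

Join a weak pair by a path of at most $n$ pairs, each of conductance at least $c_0n^{-3}$. The difference between $F_{st}$ and the sum of the corresponding flows along this path is a circulation. These circulations have length $2n^2$ and congestion $2n^{-3}$. The squared value of $\tilde f$ on the sum along the path is at most $n^4\Sigma_1/c_0$. The weak pairs have total conductance at most $c_0n^{-5}$, so (6.5) gives
$$\Sigma_2=O(\Sigma_1+S).$$

Finally, for an edge $j=(y,z)$ of $G$, define the flows
$$V_j=e_j+\theta_z-\theta_y,\qquad V'_j=r_j\sum_{\{s,t\}}J_{st}(j)F_{st}.$$
Both have net outflow $h_t(y)-h_t(z)$ at each terminal $t$, and zero at the other vertices. Hence $Z_j=V_j-V'_j$ is a circulation.

The coefficients $r_j|J_{st}(j)|$ sum to at most one, and are at most $n^{-7}$ for weak pairs. By (6.7), it follows that $|Z_j|_1\le3D+5$.

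Let $\mathcal G$ be the symmetric Green matrix of $G$ grounded at $T$. Then
$$V_j(i)=\delta_{ij}-c_i(\nabla\mathcal G\nabla^T)_{ij},\qquad V'_j(i)=r_j\sum_{\{s,t\}}c_{st}F_{st}(j)F_{st}(i).$$
Consequently $c_jZ_j(i)=c_iZ_i(j)$, so the family $(Z_j)$, with weights $c_j$, also has congestion $3D+5$.

Now $\tilde f_j=\tilde f(V_j)=f(Z_j)+\tilde f(V_j')$. By (6.5),
$$\sum_jc_j|f(Z_j)|^2=O(k^2\lambda^2S).$$
By Step 2 and (6.4), applied componentwise with coefficients $c_{st}\tilde f(F_{st})$,
$$\sum_jc_j|\tilde f(V'_j)|^2=O(\lambda)(\Sigma_1+\Sigma_2).$$
Substitution in (6.1) proves the lemma. ■

**LEMMA 6.** *Let $G$ be loopless, with $N\le n$ edges and range at most $n^{12}$. If $|f(w)|^2\le\operatorname{nnz}(w)\|w\|^2$ for all circulations, then*
$$\|f\|_F^2\le N\exp\bigl(O(\sqrt{\ln n\ln\ln n})\bigr).$$

*Proof.* We may assume that $G$ is connected and $n$ is large. Put
$$k=\bigl\lceil\exp\sqrt{\ln n\ln\ln n}\,\bigr\rceil,\qquad L=\lceil2\ln n/\ln k\rceil,\qquad \Gamma=(\ln n)^{2a_0}.$$
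Starting with $p=1$, $\ell=0$ and $S=kN$, apply Lemma 5 until at most $k$ edges remain. During the first $L$ steps we have $\lambda\le(13+9L)\ln n\le\ln^2n$. Since $\Gamma\le\sqrt k$, at most $L$ steps are needed.

On the last network, (6.3) applied to an orthonormal basis bounds the squared Frobenius norm by $8k$ times the current value of $S$. Unwinding the two inequalities of Lemma 5 gives
$$\|f\|_F^2\le8(L+1)\Gamma^{2L}k^3N,$$
which is the stated bound. ■

It remains to remove the restriction on the range.

**LEMMA 7.** *The cycle space $W$ of any graph with $n$ edges satisfies $K(W)\le\exp(O(\sqrt{\ln n\ln\ln n}))$.*

*Proof.* Assume $p>0$. Subdivide edge $j$ into $1+\lceil np_j/|p|\rceil$ edges, dividing its resistance among them and giving each the price $|p|/n$. This preserves (3.1) and $\|f\|_F$, removes loops, and at most triples both the number of edges and the total price. After rescaling $f$ and renaming $n$, we may assume that all prices are one.

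Order the edges by increasing resistance. Call an edge $e$ *closing* if its endpoints are joined by earlier edges. In that case let $C_e$ consist of $e$ and a path of earlier edges with as few edges as possible. We claim that

$$\sum_e|C_e|=O(n\ln^2n). \tag{6.9}$$

The nonclosing edges form a spanning forest. Add to it the $\nu$ closing edges with $|C_e|>d$. The resulting graph has girth greater than $d$, as is seen by considering the last edge of any cycle. A graph with at most $n$ edges and cycle rank $\nu\ge1$ has girth $O(n\ln n/\nu)$ [2]. Hence $\nu=O(n\ln n/d)$, and summation over $d$ gives (6.9).

For $i\in\mathbb Z$, put $\rho_i=n^{6i}$. Let $E_i$ be the set of edges with resistance in $(\rho_{i-1},\rho_i]$, and let $W_i$ be the space of circulations supported on edges of resistance at most $\rho_i$.

Let $G_i$ be the union of the cycles $C_e$ with $e\in E_{i-1}\cup E_i$. In $G_i$, raise all resistances below $\rho_{i-2}$ to that value. Then Lemma 6 applies to $G_i$. By (6.9), the graphs $G_i$ have $O(n\ln^2n)$ edges in total.

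Take a unit vector $w\in W_i$ orthogonal to $W_{i-1}$. Every cycle in a conformal decomposition of $w$ has positive inner product with $w$, and so meets $E_i$. Thus
$$|w_j|\le\sum_{e\in E_i}|w_e|\le\sqrt{n/\rho_{i-1}}\qquad\text{for all }j .$$

Some circulation in $G_i$ agrees with $w$ on $E_{i-1}\cup E_i$. To see this, subtract from $w$ multiples of the cycles $C_e$, in decreasing order, so as to clear the closing edges in that set. The last edge of a nonzero circulation is closing, so the remainder lies in $W_{i-2}$.

Let $\bar w$ be the agreeing circulation of least norm in $G_i$. It depends linearly on $w$. Each of its conformal cycles meets $E_{i-1}\cup E_i$, so $|\bar w_j|\le n\sqrt{n/\rho_{i-1}}$. The edges of resistance at most $\rho_{i-2}$ therefore contribute at most $n^{-2}$ to the squared norm of either $w$ or $\bar w$. It follows that
$$\|\bar w\|_{G_i}^2\le2,\qquad |f(w-\bar w)|^2\le n\|w-\bar w\|^2\le4/n .$$

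Summing over an orthonormal basis of $W$ adapted to the spaces $W_i$, we obtain
$$\|f\|_F^2\le8+4\sum_i\bigl\|f|_{G_i}\bigr\|_F^2 .$$
Lemma 6 completes the proof. ■

Lemmas 3, 4 and 7 prove Theorem 3, and hence Theorem 1.

## 7. A LOWER BOUND

We prove Theorem 2 by constructing a network in which a flow of small support must nearly double in total size at each of many levels. The mechanism is unique-neighbor expansion, familiar from expander codes [22].

For an integer $L\ge2$, put
$$\delta=4^{-L},\qquad k=4(L+3)/\delta,\qquad t_0=k^L/\delta,\qquad D=\lceil(2et_0/\delta)^2\rceil,\qquad \Delta=D^L+1 .$$
Take $\Delta$ complete $k$-ary trees of height $L$, with the leaves at height zero. Give each nonroot node a label in $\{1,\dots,D\}$. The *address* of a node is the sequence of pairs (position among siblings, label) along the path from its root. The nodes with a common address form a *block*.

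**LEMMA 8.** *The labels can be chosen so that*

(i) *at least half of the leaves share their block with another leaf;*

(ii) *if $S$ is a set of at most $t_0$ nonleaf nodes of equal height, then at most $\delta k|S|$ children of $S$ share a block with another child of $S$.*

*Proof.* Choose the labels independently and uniformly. A given leaf is alone in its block with probability $(1-D^{-L})^{D^L}\le1/e$. So (i) fails with probability at most $2/e$.

Fix $S$ with $|S|=t$, and reveal the labels of its $kt$ children one at a time. A child repeats an earlier pair (position, label) with conditional probability at most $t_0/D$. Failure of (ii) requires at least $\delta kt/2$ repeats, and this has probability at most
$$\Bigl(\frac{2et_0}{\delta D}\Bigr)^{\delta kt/2}\le D^{-(L+3)t}.$$
There are at most $D^{L+1}$ nonleaf nodes. Hence (ii) fails with probability at most $\sum_{t\ge1}D^{-2t}<1-2/e$. ■

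*Proof of Theorem 2.* Join each nonroot node of height $j$ to its parent by a path of $k^j$ edges. Join each root to a common apex by a path of $k^L$ edges. For each block of leaves add a hub, and join it to every leaf of the block by one edge, called a spoke. The graph has
$$n=\Delta k^L(L+2)$$
edges, and $\ln n=O(L^3)$.

Let $A$ be a fundamental cycle matrix of this graph. It is totally unimodular, and its row space is the cycle space. Put $x_j^*=1$ on the spokes and $x^*_j=n^{-3}$ elsewhere. With $u=ex^*$ and $b=Ax^*$, the solution of (1.1) is $x^*$.

For a circulation $w$, let $w_v$ be the flow upward from the tree node $v$. It is the sum of the flows at the leaves below $v$. The numbers $w_v$ sum to zero over every block, because the leaves below a block form a union of blocks of leaves. Let $f(w)$ be the vector of flows at the roots.

Suppose a tree has $m$ leaves that are not alone in their blocks. Send one unit upward from each of them, and return it through the apex and another leaf of the same block, which lies in a different tree. This circulation has flow $m$ at the given root and squared norm at most $3m$. The corresponding component of $f$ therefore has squared norm at least $m/3$. By Lemma 8(i),

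$$\|f\|_F^2\ge\frac{\Delta k^L}{6}=\frac{n}{6(L+2)}. \tag{7.1}$$

We claim that

$$|f(w)|^2\le9\delta\operatorname{nnz}(w)\|w\|^2. \tag{7.2}$$

Let $\|w\|=1$ and $\nu=\operatorname{nnz}(w)$. By the Cauchy-Schwarz inequality, the sum of $w_v^2$ over the nodes of height $j$ is at most $k^j$. If $\nu>t_0$, then $|f(w)|^2\le k^L\le\delta\nu$.

Suppose now that $\nu\le t_0$. Let $M_j$ be the sum of $|w_v|$ over the nodes of height $j$, and let $S_j$ be the set of those nodes with $w_v\ne0$. Then $|S_j|\le\nu/k^j$.

For $j\ge1$, the children of $S_j$ carry total absolute flow at least $M_j$. By Lemma 8(ii), at most $\delta\nu/k^{j-1}$ of them share a block with another such child, and these carry at most $\sqrt{\delta\nu}$. The flow of each remaining child is canceled within its own block by nodes that are not children of $S_j$. Therefore
$$M_{j-1}\ge2\bigl(M_j-\sqrt{\delta\nu}\bigr).$$
Since $M_0\le\sqrt\nu$, we obtain
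$$|f(w)|\le M_L\le2^{-L}\sqrt\nu+2\sqrt{\delta\nu}=3\sqrt{\delta\nu},$$
which proves (7.2).

Let $B$ be equivalent to $A$, with rows $w_i$, and suppose that $\sum P_i\succeq\gamma I$. Then
$$\gamma\|f\|_F^2\le\sum_i\frac{|f(w_i)|^2}{\|w_i\|^2}\le9\delta\operatorname{nnz}(B).$$
By (7.1), for large $L$ and a suitable $c>0$,

$$\operatorname{nnz}(B)\ge\gamma n\,\frac{4^L}{54(L+2)}\ge\gamma n\Psi(n). \tag{7.3}$$

In case (a), each $\|w_i\|^2$ is at most the largest eigenvalue of $BD_{x^*}B^T$, so we may take $\gamma=1/\kappa$. In case (b), repeat the list of rows $s$ times. By (3.2), the resulting matrix satisfies (7.3) with $\gamma=1/4$. ■
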